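\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\underline{\mathbf{Z}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
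\DeclareMathOperator{\spn}{span}

\title{\bf Which Sparsity Patterns Determine a CP/PARAFAC Decomposition? An Exact Counting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $3$-way tensors with one Canonical Polyadic (CP) factor of full column rank and two sparse factors, and ask which zero patterns allow the tensor to determine its factors. Sharp answers are known for dense generic factors, but they say nothing about sparse ones. Each rank-one term has a rectangle as its support in the two sparse modes. We prove that, for generic non-zero values, there are finitely many complex decompositions \emph{if and only if} any $k$ of these rectangles and any further $p\times q$ rectangle together cover at least $k+p+q-2$ cells. If the inequalities are strict, the decomposition is unique among all decompositions, sparse or not. The rule comes with an exact formula for the dimension of the ambiguity, and extends to a stream of $T$ tensors that share the full-rank factor. For random factors with $J$ and $K$ rows and only logarithmically many non-zeros per column, a decomposition with $m$ terms is then, with high probability, unique exactly when $m\le T(J-1)(K-1)$. This is the threshold for dense factors, down to the last term.
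\end{abstract}

\section{Introduction}
\citet{RLH20} introduced an online tensor model in which the observation at time $t$ is
\begin{align}\label{eq:model}
\bZ^{(t)}=\textstyle\sum_{i=1}^m \bA_i\circ\bB_i^{(t)}\circ\bC_i^{(t)}\in\RR^{n\times J\times K},\qquad t=1,\dots,T.
\end{align}
The dictionary $\bA\in\RR^{n\times m}$ is fixed, while $\bB^{(t)}\in\RR^{J\times m}$ and $\bC^{(t)}\in\RR^{K\times m}$ are sparse and change with $t$. Their algorithm provably recovers the factors from a good initialization when $\min(J,K)=\Omega(ms^2)$, where $s$ bounds the number of terms active in a fiber. Both sparse factors are thus required to be tall.

We ask a question that precedes any algorithm: \emph{for which supports of the sparse factors do the data determine the decomposition?} The available uniqueness theory does not answer it, for three reasons: a) Kruskal-type conditions stop at $m=J+K-2$ for one tensor, b) stronger algebraic tests are run on given numerical factors and do not tell which patterns pass, and c) the sharp generic bound $m\le(J-1)(K-1)$ excludes a null set of factors, and sparse factors form a null set. Sparsity can indeed destroy uniqueness. Six terms supported in a common $3\times3$ block do so, however large $J$ and $K$ are.

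\paragraph{Model Justification.} In the applications behind \eqref{eq:model}, term $i$ records that one group of users and one group of items share the signature $\bA_i$. Such a reading is safest if no other decomposition fits the data. We therefore ask for uniqueness among \emph{all} CP decompositions. The competitors need not be sparse, and the supports need not be known to the observer.

\subsection{Overview of the results}
We call $i\in[m]$ an \emph{atom}, and attach to it the rectangle $R_i=\supp(\bB_i)\times\supp(\bC_i)$. A second decomposition corresponds to an additional rank-one matrix in the span of the matrices $\bB_i\bC_i^\top$.

There is a simple way to force such matrices. Take a set $I$ of atoms and a $p\times q$ rectangle $R$, and ask that a combination of these atoms equal a rank-one matrix supported in $R$. There are $|I|+p+q-1$ unknowns, and one homogeneous equation for each cell of $R\cup\bigcup_{i\in I}R_i$. Let $\Delta$ be the largest excess of unknowns over equations. If $\Delta\ge2$, there are infinitely many solutions even after removing the scale.

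Our main result is that, however the rectangles overlap, \emph{this is the only way} to obtain infinitely many decompositions. Moreover, the decomposition is unique when $\Delta=0$. The main steps are to a) show that extra solutions force the tangent spaces of the atoms to have a small sum, b) split this sum into indecomposable blocks and bound each block from below, and c) cut the large blocks out of the support of a solution, leaving a rectangle that violates the count.

\subsection{Contributions}
Throughout, $\bA$ is an arbitrary matrix of full column rank, and the non-zero values of the sparse factors are generic.
\begin{itemize}[leftmargin=*]
\item \textbf{An exact rule for every pattern.} We compute the dimension of the set of rank-one combinations of the atoms. The number of complex decompositions is finite if and only if $\Delta\le1$, and is one if $\Delta=0$. For regular decompositions with at least three non-zeros per column, $\Delta=0$ is also necessary for uniqueness (Theorem~\ref{thm:main}).
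\item \textbf{Streams, and a matching test.} We give the corresponding exact rule for $T$ tensors, and a certificate of uniqueness that uses only bipartite matchings (Theorem~\ref{thm:stream}).
\item \textbf{The exact threshold for random supports.} With $(1+\epsilon)\log(mT)$ or more expected non-zeros per column, uniqueness holds with high probability up to $m=T(J-1)(K-1)$, and fails at the next integer (Theorem~\ref{thm:random}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Guarantees for a rank-$m$ decomposition. Except in the first row, $T=1$ and $\rank\bA=m$.}\label{tab:compare}
\smallskip
\begin{tabular}{p{5.3cm}|p{3.1cm}|p{3.5cm}|p{2.6cm}}
\hline
\textbf{Work}&\textbf{Factors $\bB,\bC$}&\textbf{Range}&\textbf{Guarantee}\\\hline
\citet{RLH20}&random sparse&$ms^2=O(\min(J,K))$&online algorithm\\\hline
\citet{Kru77,LP23}&given&at most $J+K-2$&sufficient\\\hline
\citet{JS04,DL06}&given&at most about $JK/\sqrt2$&sufficient\\\hline
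\citet{Str83,CO12,DD15}&dense generic&$m\le(J-1)(K-1)$&sharp\\\hline
This work&any zero pattern&$\Delta\le1$ (finiteness)&if and only if\\
&any zero pattern&$\Delta=0$ (uniqueness)&sufficient\\
&random sparse&$m\le(J-1)(K-1)$&sharp\\\hline
\end{tabular}
\end{table}

\subsection{Related works}
\paragraph{Tensor Factorization.} When one factor has full column rank, uniqueness is equivalent to the absence of extra rank-one combinations. This is due to \citet{JS04}, and to \citet{SD15} for coupled tensors. Linearizations of this condition give numerical certificates and algorithms \citep{DL06,DD17,JLV23}.

The closest results to ours are the sharp bounds for dense generic factors \citep{Str83,CO12,DD15}; see Table~\ref{tab:compare}. They can be viewed as instances of the generalized trisecant lemma \citep[Proposition~2.6]{CC02}, whose real form is studied by \citet{RSW24}. That lemma concerns general points of one irreducible variety. Our points lie in different, possibly very small, subvarieties of the rank-one matrices, while a competitor may lie anywhere. The dense bound is the case of Theorem~\ref{thm:main} in which every rectangle is full. We know of no earlier exact rule for arbitrary patterns.

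\paragraph{Dictionary Learning and Sparse Models.} \citet{SWW12} identify a square dictionary through the sparsest vectors of a subspace. \citet{AHJK15} extend this approach to Khatri--Rao powers of a sparse matrix. They give sufficient conditions based on matchings and the Kruskal rank, and reach the optimal order of the rank for random supports with suitably bounded degrees. In both works, sparsity is used to reject competitors. \citet{WY26} obtain sufficient conditions when the competitors are nonnegative. Our matching test resembles the row-deletion condition of \citet{AR56} in factor analysis.

Several of our tools are classical. The number $p+q-1$ is Hopf's bound on the target dimension of a complex bilinear map without zero divisors \citep{Hopf40}. Lemma~\ref{lem:terracini} is a Terracini-type argument, and Lemma~\ref{lem:diff} is the differentiation familiar from the study of contact loci; see \citet{CC02}. Splitting a subspace by its stabilizer under the entrywise product is standard in coding theory \citep{MZ15}. The passage to streams uses the general-translate argument of \citet{Kle74}.

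\paragraph{Notation.} A \emph{cell} is an element of $[J]\times[K]$. A \emph{rectangle} is a non-empty set $R=P\times Q$ of cells, where $P$ and $Q$ need not be intervals. We put $\rho(R)=|P|+|Q|-1$, and call $R$ \emph{thick} if $|P|,|Q|\ge2$. For a set $E$ of cells, $\CC^E$ is the space of matrices supported in $E$, and $(\cdot)|_E$ sets the entries outside $E$ to zero. The entrywise product is $*$, and $\CC^\times=\CC\setminus\{0\}$. All dimensions are affine. See also Appendix~\ref{app:notation}.

\section{Problem Formulation}\label{sec:problem}
Let $\bM_i^{(t)}=\bB_i^{(t)}\bC_i^{(t)\top}$ and $\bM_i=(\bM_i^{(1)},\dots,\bM_i^{(T)})$. Let $\cC$ be the cone of $T$-tuples of complex $J\times K$ matrices, each of rank at most one. The stream \eqref{eq:model} is the single object $\sum_i\bA_i\otimes\bM_i$.

A \emph{decomposition} is an unordered list of $m$ terms $\mathbf a_i\otimes\bY_i$, with $\mathbf a_i\in\CC^n$ and $\bY_i\in\cC$, that has this sum. Working with unordered terms removes the scaling and permutation ambiguities. Decompositions are complex unless we say otherwise, so uniqueness includes uniqueness over $\RR$.

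For $I\subseteq[m]$, define
\begin{align*}
\cY^{(t)}(I)=\big\{w\in\CC^I:\ \rank\textstyle\sum_{i\in I}w_i\bM_i^{(t)}\le1\big\},\qquad \cY=\bigcap_{t}\cY^{(t)}([m]).
\end{align*}
The cone $\cY$ contains the $m$ coordinate axes. There are finitely many decompositions exactly when $\dim\cY=1$, and there is only one exactly when $\cY$ consists of the axes (Lemma~\ref{lem:reduce}). Our task is to read these properties off the \emph{pattern}, that is, the sets $R_i^{(t)}=\supp\bM_i^{(t)}$. We write $U_I^{(t)}=\bigcup_{i\in I}R_i^{(t)}$, and drop $t$ when discussing one tensor.

\section{Algorithm}\label{sec:alg}
Before stating the exact rule, we describe an easily checked special case. Alg.~\ref{alg:test} takes an assignment of atoms to times; for $T=1$ there is nothing to choose. At each time it checks that the assigned atoms can be matched to distinct cells of their supports, even after any one row and any one column are removed. We call the union of a row and a column a \emph{cross}.

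\begin{algorithm}[ht]
\caption{\textsc{CrossTest}: certifying uniqueness from the pattern.}\label{alg:test}
\KwIn{Non-empty supports $R_i^{(t)}$, and a partition $[m]=G_1\cup\dots\cup G_T$ (parts may be empty).}
\For{each time $t$ and each cross $X$}{
Look for distinct cells $e_i\in R_i^{(t)}\setminus X$, $i\in G_t$, by bipartite matching\;
\lIf{there are none}{\Return ``not certified''}
}
\Return ``unique''\;
\end{algorithm}

\noindent\textbf{Runtime}: The test solves $TJK$ matching problems, each with at most $m+JK$ vertices. It certifies the decomposition and does not compute it.

\section{Main Result}\label{sec:main}
We first define the quantities in the rule.

\begin{definition}[Deficiency]
For $I\subseteq[m]$, let $\nu(I)$ be the largest number of atoms in $I$ that can be matched to distinct cells of their supports. Put
\begin{align*}
\Delta(I)&=\max\big\{|I'|+\rho(R)-|U_{I'}\cup R|:\ I'\subseteq I,\ R\text{ a rectangle}\big\},\\
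d(I)&=\max\big\{\Delta(I),\ |I|-\max(\nu(I)-1,0)\big\}.
\end{align*}
\end{definition}
Taking $I'=\emptyset$ and a single cell for $R$ shows that $\Delta(I)\ge0$. For one part of the theorem we also need the usual first-order non-degeneracy condition.

\begin{definition}[Regularity]
Let $\Theta(\bM_i)=\{\bB_i\mathbf v^\top+\mathbf u\bC_i^\top:\mathbf u\in\CC^J,\mathbf v\in\CC^K\}$ be the tangent space to the rank-one matrices at $\bM_i\neq0$. The decomposition is \emph{regular} if $\spn(\bM_1,\dots,\bM_m)\cap\Theta(\bM_i)=\CC\bM_i$ for all $i$.
\end{definition}

\noindent\textbf{Model Assumptions}: The first two are always in force. The third is used only in Theorem~\ref{thm:random}.
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{a:rank} $m\ge2$ and $\rank\bA=m$.
\item\label{a:density} Given the supports, the non-zero entries of all $\bB^{(t)}$ and $\bC^{(t)}$ have a joint density.
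\item\label{a:random} The entries of the $\bB^{(t)}$ and $\bC^{(t)}$ are non-zero independently, with probabilities $\alpha$ and $\beta$ respectively, and $\min(J\alpha,K\beta)\ge(1+\epsilon)\log(mT)$ for a fixed $\epsilon>0$.
\end{enumerate}

\begin{theorem}[Main Result]\label{thm:main}
Let $T=1$ and fix any pattern. Almost surely,
\[
\dim\cY(I)=d(I)\qquad\text{for all non-empty }I\subseteq[m].
\]
If no column of $\bB$ or $\bC$ is zero and $\Delta=\Delta([m])$, then almost surely:
\begin{enumerate}[label=(\alph*)]
\item There are finitely many decompositions if and only if $\Delta\le1$, that is, if and only if
\[
|U_I\cup(P\times Q)|\ \ge\ |I|+|P|+|Q|-2\qquad\text{for all $I\subseteq[m]$ and all rectangles }P\times Q.
\]
\item If $\Delta=0$, that is, if all these inequalities are strict, then the decomposition is unique.
\item If every column of $\bB$ and $\bC$ has at least three non-zeros and the decomposition is regular, then it is unique if and only if $\Delta=0$.
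\end{enumerate}
\end{theorem}

\begin{theorem}[Streams]\label{thm:stream}
Fix any patterns at times $1,\dots,T$. Almost surely:
\begin{enumerate}[label=(\alph*)]
\item There are finitely many decompositions if and only if
\[
\textstyle\sum_{t=1}^T\big(|I|-d^{(t)}(I)\big)\ge|I|-1\qquad\text{for all non-empty }I\subseteq[m].
\]
\item Suppose no column of any sparse factor is zero, and $[m]$ has a partition with $\Delta^{(t)}(G_t)=0$ for all $t$. Then the decomposition is unique. This applies whenever Alg.~\ref{alg:test} returns ``unique''.
\end{enumerate}
\end{theorem}

\begin{theorem}[Random supports]\label{thm:random}
Assume \ref{a:random}. Let $m\to\infty$, with $n,J,K,T,\alpha,\beta$ depending on $m$ in any way, and put $D=T(J-1)(K-1)$. With probability $1-o(1)$:
\begin{enumerate}[label=(\alph*)]
\item if $m\le D$, the decomposition is unique;
\item if $m\ge D+1$, it is not unique over $\CC$;
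\item if $m\ge D+2$, there are infinitely many real decompositions.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion}: One tensor with $J=K\approx\sqrt m$ already determines all three factors. More generally, under \ref{a:random} each tensor of the stream accounts for $(J-1)(K-1)$ atoms, although each atom may touch only $O(\log^2(mT))$ of its fibers. No incoherence is needed, and there is no upper bound on $\alpha$ or $\beta$.

For $T=1$, the constant in \ref{a:random} is optimal. If $\alpha\to0$ and $J\alpha\le(1-\epsilon)\log m$, the columns of $\bB$ vanish independently with probability at least $m^{-1+\epsilon/2}$. With high probability one of them does, and uniqueness fails.

\section{Worked Examples}
\noindent\textbf{Dense factors}: Here $\Delta=\max\{0,m-(J-1)(K-1)\}$, and Theorem~\ref{thm:main}(b) gives the classical bound. The value $\Delta=1$ allows both outcomes. For $J=K=m=2$ the decomposition is unique, while for $J=K=3$ and $m=5$ it is not \citep{CO12}.

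\smallskip\noindent\textbf{Two non-zeros per column can suffice}: Take the $(J-1)(K-1)$ rectangles $\{j,j+1\}\times\{k,k+1\}$. Given a cross, match each rectangle to its corner farthest from the center of the cross. These corners are distinct and avoid the cross, so Alg.~\ref{alg:test} certifies uniqueness at the full dense threshold.

\smallskip\noindent\textbf{The rule is stronger than the test}: In a $3\times3$ grid, place two atoms on $\{1,2\}\times[3]$ and two on $[3]\times\{1,2\}$. Removing the cross at $(1,1)$ leaves three cells for four atoms, so the test fails. However, atoms of both kinds cover $8\ge4+4$ cells, and atoms of one kind cover $6\ge2+4$. This handles all $R$ with $\rho(R)\le4$, and the full grid has $9\ge4+5$ cells. Hence $\Delta=0$.

\smallskip\noindent\textbf{Atoms must appear together}: If atoms $i$ and $l$ are never non-zero at the same time, then $d^{(t)}(\{i,l\})=2$ for all $t$. By Theorem~\ref{thm:stream}(a), there are infinitely many decompositions however long the stream is.

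\section{Discussion}
\noindent\textbf{Summary}: With one factor of full column rank, finite identifiability is decided by counting cells in unions of rectangles, and one spare cell gives uniqueness. Random supports of logarithmic size satisfy the count for as long as dense factors do.

\smallskip\noindent\textbf{Limitations and Future Work}: Our results concern identifiability. Unlike \citet{RLH20}, we give no efficient recovery algorithm and do not treat $m>n$. Assumption \ref{a:density} admits sub-Gaussian values bounded away from zero, but not the Rademacher values that they use for $\bC^{(t)}$. When $\Delta=1$ we prove finiteness, but our rule decides uniqueness only under the hypotheses of Theorem~\ref{thm:main}(c). We also do not know whether $\Delta$ can be computed in polynomial time.

\smallskip\noindent\textbf{Conclusions}: In this model, the number of zeros in the factors matters much less than their arrangement. A continuum of decompositions arises only when too many atoms crowd into too few cells.

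\appendix
\section*{Navigating Supplementary Material}
Appendix~\ref{app:notation} collects the notation for the proofs. Appendix~\ref{app:main} proves the three theorems, stating each lemma where it is needed. The lemmas are proved in Appendix~\ref{app:lemmas}, and the standard facts that we cite are in Appendix~\ref{app:facts}.

\section{Summary of Notation}\label{app:notation}
For a fixed pattern, a statement holds \emph{generically} if it holds for all complex values of the non-zero entries outside a proper algebraic subset. By \ref{a:density}, it then holds almost surely.

\begin{center}\small
\begin{tabular}{c|p{12cm}}
\textbf{Symbol}&\textbf{Definition}\\\hline
$\cW_I$&The span of $\bM_i$, $i\in I$.\\
$\fg$&The space of $J\times K$ matrices $\xi$ of the form $\xi_{jk}=u_j+v_k$. It contains the constants.\\
$\cS(R)$&The rank-one matrices with support exactly $R$. This variety is smooth and irreducible, of dimension $\rho(R)$, with tangent space $\fg*\bY$ at $\bY$.\\
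$\cT_i,\ \cT_I$&$\cT_i=\fg*\bM_i$ and $\cT_I=\sum_{i\in I}\cT_i$. Note that $\cW_I\subseteq\cT_I\subseteq\CC^{U_I}$.\\
$\cY^\circ(I,R)$&The set of $w\in(\CC^\times)^I$ with $\sum_{i\in I}w_i\bM_i\in\cS(R)$.\\
$\Theta(\bM_i)$&For a tuple with no zero component, the tangent space $\bigoplus_t\Theta(\bM_i^{(t)})$ of $\cC$.\\\hline
\end{tabular}
\end{center}

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:random}}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Linear preliminaries:} The first lemma is the known reduction mentioned in Section~\ref{sec:problem}, for any $T$. The second is the usual relation between generic rank and matchings.

\begin{lemma}\label{lem:reduce}
There are finitely many decompositions if and only if $\dim\cY=1$, and in that case the $\bM_i$ are linearly independent. The decomposition is unique if and only if $\cY$ is the union of the coordinate axes. If $\cY$ contains infinitely many real lines through the origin, there are infinitely many real decompositions.
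\end{lemma}

\begin{lemma}\label{lem:rank}
Generically, for every $I$ and every set $F$ of cells,
\[
\dim(\cW_I+\CC^F)=|I|+\min_{I'\subseteq I}\big(|U_{I'}\cup F|-|I'|\big).
\]
In particular, $\dim\cW_I=\nu(I)$.
\end{lemma}

Writing $\sigma_I(F)=\dim(\cW_I+\CC^F)-|I|$, we obtain
\begin{align}\label{eq:delta}
\Delta(I)=\max_R\big(\rho(R)-\sigma_I(R)\big).
\end{align}
Clearly $\Delta(I)$ is non-decreasing in $I$, and grows by at most one when an atom is added. Also,
\begin{align}\label{eq:hall}
\text{if no $R_i$ is empty and $\Delta(I)\le1$, then $\nu(I)=|I|$.}
\end{align}
Otherwise Fact~\ref{f:konig} gives $I'\subseteq I$ with $|U_{I'}|<|I'|$, and taking a cell of $U_{I'}$ for $R$ gives $\Delta(I)\ge2$.

\paragraph{The lower bound $\dim\cY(I)\ge d(I)$:} Fix $R$. The pairs $(w,\bY)$ with $w\in\CC^I$, $\bY\in\CC^R$ and $\rank\bY\le1$ form a cone of dimension $|I|+\rho(R)$. The condition $\sum w_i\bM_i=\bY$ consists of $|I|+\sigma_I(R)$ linear equations. By Fact~\ref{f:ag}(i), its solutions have dimension at least $\rho(R)-\sigma_I(R)$, and they project injectively into $\cY(I)$. So $\dim\cY(I)\ge\Delta(I)$.

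If $\nu(I)=0$, then $\cY(I)=\CC^I$ and $d(I)=|I|$. Otherwise $\cY(I)$ contains the preimage of a line $\CC\bM_i\neq0$ under $w\mapsto\sum w_i\bM_i$, which has dimension $|I|-\nu(I)+1$.

\paragraph{The upper bound:} Let $\nu(I)\geq1$, and choose $I_0\subseteq I$ that generically indexes a basis of $\cW_I$. Passing from $I$ to $I_0$ lowers both $\dim\cY(I)$ and, by \eqref{eq:delta}, $d(I)$ by $|I|-\nu(I)$. So we may assume that the atoms are independent.

The set $\cY(I)\setminus\{0\}$ is the finite union of the sets $\cY^\circ(I',R)$ with $\emptyset\ne I'\subseteq I$. By Fact~\ref{f:ag}(ii), each of them is generically empty or generically of a fixed dimension. Since $\Delta$ is non-decreasing, it suffices to prove $e\le\max\{1,\Delta(I)\}$ in the following situation:
\begin{align}\label{eq:setting}
\text{generically, $(\bM_i)_{i\in I}$ is independent and $\cY^\circ(I,R)$ is non-empty of dimension $e$.}
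\end{align}
Here $R\subseteq U_I$, and $e\ge1$ because solutions can be rescaled. We abbreviate $U_I,\cW_I,\cT_I,\sigma_I$ to $U,\cW,\cT,\sigma$, and put $\bS=\sum_{i\in I}\bM_i$. The existence of solutions bounds $\cT$ from above.

\begin{lemma}\label{lem:terracini}
Under \eqref{eq:setting}, generically $\dim\cT-|I|\le\rho(R)-e$.
\end{lemma}

To bound $\cT$ from below, we use the fact that a linear relation among generic tangent spaces can be differentiated.

\begin{lemma}\label{lem:diff}
The following holds generically. Let $E\subseteq U$, and let $\xi_l\in\fg$, $l\in I$, satisfy $(\sum_l\xi_l*\bM_l)|_E=0$. Then $(\xi_i*\cT_i)|_E\subseteq\cT|_E$ for every $i\in I$.
\end{lemma}

Fix generic values. The set $\{f\in\CC^U:f*\cT\subseteq\cT\}$ is a unital subalgebra of $\CC^U$ under $*$. It therefore consists of the functions that are constant on each part of some partition of $U$. We call these parts \emph{blocks}. The space $\cT$ is the direct sum of its restrictions to the blocks.

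Let $F$ be the union of the one-cell blocks, and let $E_1,\dots,E_h$ be the other blocks. Let $H_\kappa$ be the smallest rectangle containing $E_\kappa$, and put $c=\sum_{\kappa=1}^h(\rho(H_\kappa)-1)$.

\begin{lemma}\label{lem:blocks}
Every $H_\kappa$ is thick, and
\begin{align}\label{eq:block}
\dim\,(\cW+\fg*\bS)|_{E_\kappa}-\dim\cW|_{E_\kappa}\ge\rho(H_\kappa)-1.
\end{align}
Consequently, $\dim\cT-|I|\ge\sigma(F)+c$.
\end{lemma}

The last ingredient is combinatorial.

\begin{lemma}\label{lem:cover}
Let $R$ be a $p\times q$ rectangle, let $H_1,\dots,H_h$ be any thick rectangles, and let $c=\sum_\kappa(\rho(H_\kappa)-1)$.
\begin{enumerate}[label=(\roman*)]
\item If the $H_\kappa$ do not cover $R$, some rectangle $R'\subseteq R$ avoids them all and has $\rho(R')\ge\rho(R)-c$.
\item If they cover $R$, then $c\ge\rho(R)-1$. In case of equality, $R$ is thick and contains every $H_\kappa$. If moreover $p,q\ge3$, then $h=1$.
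\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:terracini} and~\ref{lem:blocks} give
\begin{align}\label{eq:key}
\sigma(F)+c\ \le\ \dim\cT-|I|\ \le\ \rho(R)-e,
\end{align}
and $\sigma(F)\ge0$ by independence. If the $H_\kappa$ cover $R$, then $c\ge\rho(R)-1$, so $e=1$. If they do not, the rectangle $R'$ of Lemma~\ref{lem:cover}(i) lies in $U$ and avoids every $E_\kappa$, so it lies in $F$. Then
\[
\sigma(R')\le\sigma(F)\le\rho(R)-c-e\le\rho(R')-e,
\]
and $e\le\Delta(I)$ by \eqref{eq:delta}. This proves $\dim\cY(I)=d(I)$. Part (a) follows from \eqref{eq:hall} and Lemma~\ref{lem:reduce}.

\paragraph{Uniqueness when $\Delta=0$:} The atoms are independent by \eqref{eq:hall}. Every $R_i$ is thick, since $|R_i|\ge1+\rho(R_i)$. By Lemma~\ref{lem:reduce}, we must rule out \eqref{eq:setting} with $|I|\ge2$. Suppose it holds, with $R=P\times Q$.

As $e>\Delta(I)$, the $H_\kappa$ cover $R$, and equality holds throughout \eqref{eq:key}:
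\[
\sigma(F)=0,\qquad c=\dim\cT-|I|=\rho(R)-1.
\]
By \eqref{eq:delta}, every single cell has $\sigma\ge1$, so $F=\emptyset$. Lemma~\ref{lem:cover}(ii) now shows that $R$ is thick and that $U=R$.

Suppose first that $|P|=2$. Then $\supp\bB_i=P$ for all $i\in I$. For non-empty $I'\subseteq I$, the set $U_{I'}$ is a rectangle $P\times Q'$, and $\Delta=0$ gives $2|Q'|\ge|I'|+|Q'|+1$. By Fact~\ref{f:konig}, the supports of the $\bC_i$, $i\in I$, have distinct representatives, so these vectors are generically independent. When all $w_i\ne0$, the rank of $\sum w_i\bB_i\bC_i^\top$ thus equals the rank of $(\bB_i)_{i\in I}$, which is two. This contradicts \eqref{eq:setting}. The case $|Q|=2$ is symmetric.

Hence $|P|,|Q|\ge3$, and by Lemma~\ref{lem:cover}(ii), $U=R$ is a single block. From now on we restrict $\fg$ to $R$, so that $\dim\fg=\rho(R)$. Comparing dimensions with \eqref{eq:block} gives $\cT=\cW+\fg*\bS$. Define
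\[
\cN_i=\{\xi\in\fg:\ \xi*\cT_i\subseteq\cT\},\qquad i\in I.
\]
As there is one block, $\bigcap_i\cN_i$ consists of the constants.

For $i\in I$ and $\eta\in\fg$, we can write
\begin{align}\label{eq:eta}
\eta*\bM_i=\xi*\bS-\textstyle\sum_{l}f_l\bM_l\qquad\text{with }\xi\in\fg,\ f_l\in\CC.
\end{align}
This is a relation as in Lemma~\ref{lem:diff}, with $E=U$, $\xi_i=\xi-f_i-\eta$, and $\xi_l=\xi-f_l$ for $l\ne i$. Therefore
\begin{align}\label{eq:N}
\xi-\eta\in\cN_i,\qquad \xi\in\cN_l\quad\text{for all }l\ne i.
\end{align}
So the natural map $\fg\to\bigoplus_i\fg/\cN_i$ is onto. Its kernel is the constants, which gives
\begin{align}\label{eq:codim}
\textstyle\sum_{i\in I}\dim(\fg/\cN_i)=\rho(R)-1.
\end{align}

We claim that $\cN_i$ consists exactly of the elements of $\fg$ that are constant on $R_i$. These clearly belong to $\cN_i$. Conversely, let $u+v\in\cN_i$, where $u$ depends only on the row and $v$ only on the column. For any other such pair $u',v'$, the matrices $u*u'*\bM_i$ and $v*v'*\bM_i$ lie in $\cT_i$, and
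\[
u*v'*\bM_i=(u+v)*v'*\bM_i-v*v'*\bM_i\in\cT.
\]
Thus $u\in\cN_i$. Take $\eta=u$ in \eqref{eq:eta}. By \eqref{eq:N}, $\xi$ lies in every $\cN_l$ and is therefore constant, so $u*\bM_i\in\cW$. All combinations of $\bM_i$ and $u*\bM_i$ have rank at most one, whereas $\dim\cY(I)=d(I)=1$. So these two matrices are proportional, and $u$ is constant on $R_i$. The same holds for $v$, which proves the claim.

Now \eqref{eq:codim} reads $\sum_{i\in I}(\rho(R_i)-1)=\rho(R)-1$. The thick rectangles $R_i$, $i\in I$, cover $R$, so Lemma~\ref{lem:cover}(ii) forces $|I|=1$. This contradiction proves (b).

\paragraph{The converse:} We use a degree count, stated for all $T$ for later use.

\begin{lemma}\label{lem:bezout}
Let $p,q\ge3$, and let $\cC$ be the cone of $T$-tuples of $p\times q$ matrices of rank at most one. Let $V$ be a subspace with $\dim V\ge T(p-1)(q-1)+1$. Then $V\cap\cC$ is not a union of independent lines $\CC\bY_i$ such that each $\bY_i$ has no zero component and satisfies $V\cap\Theta(\bY_i)=\CC\bY_i$.
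\end{lemma}

Under the hypotheses of (c), suppose that the decomposition is unique and $\Delta\ge1$. The atoms are independent, and by \eqref{eq:delta} some $p\times q$ rectangle $R$ has $\sigma_{[m]}(R)\le p+q-2$. The space $V=\cW_{[m]}\cap\CC^R$ then has dimension at least $(p-1)(q-1)+1$. By Fact~\ref{f:ag}(i), it contains a rank-one matrix. By uniqueness, every such matrix is a multiple of some $\bM_i$ with $R_i\subseteq R$, and so $p,q\ge3$. Regularity now contradicts Lemma~\ref{lem:bezout}. \qed

\subsection{Proof of Theorem~\ref{thm:stream}}
For non-empty $I$, put $\delta(I)=|I|-\sum_t(|I|-d^{(t)}(I))$. By Theorem~\ref{thm:main} and Fact~\ref{f:ag}(i), $\dim(\cY\cap\CC^I)\ge\delta(I)$. We claim that generically
\begin{align}\label{eq:translate}
\cY\cap(\CC^\times)^I\text{ is empty or has dimension at most }\delta(I).
\end{align}
Fix generic values, and rescale each $\bM_i^{(t)}$, $i\in I$, by $\lambda_i^{(t)}\in\CC^\times$. For general $\lambda$, the rescaled values are still generic. Consider the set
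\[
\big\{(\lambda,w):\ w\in(\CC^\times)^I,\ \lambda^{(t)}*w\in\cY^{(t)}(I)\text{ for all }t\big\}.
\]
It is isomorphic to $(\CC^\times)^I\times\prod_t\big(\cY^{(t)}(I)\cap(\CC^\times)^I\big)$, so its dimension is at most $|I|+\sum_td^{(t)}(I)$. As $\lambda$ has $T|I|$ coordinates, the fiber over a general $\lambda$ is empty or has dimension at most $\delta(I)$. With Fact~\ref{f:ag}(ii), this proves \eqref{eq:translate}. Hence $\dim\cY=\max_I\delta(I)$, and (a) follows from Lemma~\ref{lem:reduce}.

For (b), let $|I|\ge2$. We show that $\cY\cap(\CC^\times)^I$ is empty. If $I$ lies in one group $G_t$, this follows from Theorem~\ref{thm:main}(b). Otherwise, fix $t$, put $I_t=I\cap G_t$, and choose $l\in I\setminus G_t$. Since $\Delta^{(t)}(I_t)=0$, we have
\[
\Delta^{(t)}(I)\le|I|-|I_t|,\qquad\Delta^{(t)}(I_t\cup\{l\})\le1.
\]
By \eqref{eq:hall}, the second bound gives $\nu^{(t)}(I)\ge|I_t|+1$. So $d^{(t)}(I)\le|I|-|I_t|$, and summing over $t$ gives $\delta(I)\le0$. The set in \eqref{eq:translate} is closed under rescaling, so it is empty.

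Finally, suppose that Alg.~\ref{alg:test} returns ``unique''. Given $I\subseteq G_t$ and a rectangle $R$, take a cross $X$ centered in $R$. Then
\[
|U_I^{(t)}\cup R|\ge|U_I^{(t)}\setminus X|+|R\cap X|\ge|I|+\rho(R),
\]
so $\Delta^{(t)}(G_t)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}
Say that a family of rectangles \emph{passes} if it has distinct representatives outside every cross. Enlarging the rectangles preserves this property.

\begin{lemma}\label{lem:random}
There are absolute constants $C_0,c_0>0$ with the following property. Let $1\le\ell\le(J-1)(K-1)$, $r\le\min(J,K)$ and $r^2\ge C_0\log(4\ell)$. Then $\ell$ independent, uniformly random $r\times r$ rectangles pass with probability at least $1-e^{-c_0r^2}$.
\end{lemma}

Put $L=\log(mT)$. Choose $\gamma\in(0,1)$ with $\gamma\log(e(1+\epsilon)/\gamma)\le\epsilon/2$, and let $r=\lfloor\gamma L\rfloor$. By Fact~\ref{f:chernoff}, a given column of a sparse factor has fewer than $r$ non-zeros with probability at most $e^{-(1+\epsilon/2)L}$. So all $2mT$ columns have at least $r$ non-zeros with probability $1-o(1)$.

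Condition on such support sizes, and choose a uniform $r$-subset of each support. This gives independent uniform $r\times r$ rectangles inside the $R_i^{(t)}$. For large $m$, any fixed group of at most $(J-1)(K-1)$ atoms therefore passes at a fixed time, except with probability $e^{-c_0r^2}=o(1/(mT))$. We use at most $mT$ such events.

\paragraph{The case $m\le D$:} Split $[m]$ into $T$ groups of size at most $(J-1)(K-1)$, and apply Theorem~\ref{thm:stream}(b).

\paragraph{The case $m\ge D+1$:} For each $i\le D+1$, split $[D+1]\setminus\{i\}$ in a fixed way into $T$ groups of size $(J-1)(K-1)$. We may assume that the $t$-th group passes at time $t$, for all $i$ and $t$. We claim that generically
\begin{align}\label{eq:transversal}
\big(\bM_l:\ l\le D+1,\ l\ne i\big)\text{ is a basis of }(\CC^{J\times K})^T/\Theta(\bM_i).
\end{align}
This says that a matrix whose entries are polynomials in the values has full row rank. So it suffices to check one choice of values, with zeros allowed. Let $\bM_i^{(t)}$ be a unit matrix at a cell of $R_i^{(t)}$, so that $\Theta(\bM_i^{(t)})=\CC^{X_t}$ for a cross $X_t$. For $l$ in the $t$-th group, let $\bM_l^{(t)}$ be the unit matrix at its representative outside $X_t$, and let $\bM_l$ vanish at other times. Then \eqref{eq:transversal} is clear.

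Thus $V=\spn(\bM_1,\dots,\bM_{D+1})$ has dimension $D+1$, and $V\cap\Theta(\bM_i)=\CC\bM_i$ for each $i\le D+1$. As $J,K\ge r\ge3$, Lemma~\ref{lem:bezout} gives a point of $\cY$ off the axes. This proves (b).

If $m\ge D+2$, consider the map $w\mapsto\sum_{l\le D+2}w_l\bM_l$ on $\RR^{D+2}$. Near $\bM_1$, the real points of $\cC$ form a manifold of codimension $D$. By \eqref{eq:transversal}, the map is transversal to this manifold at $(1,0,\dots,0)$. So $\cY$ contains a real manifold of dimension two, and Lemma~\ref{lem:reduce} gives (c). \qed

\section{Proof of Intermediate Results}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Suppose the $\bM_i$ are dependent. Then $\cY$ contains the plane spanned by a linear relation and a coordinate vector not parallel to it, so $\dim\cY\ge2$. Also, one $\bM_i$ can be eliminated, leaving $m-1$ real terms. Splitting one of them as $\mathbf a'\otimes\bY+(\mathbf a-\mathbf a')\otimes\bY$, where we may take $\bY\ne0$, gives infinitely many real decompositions.

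Suppose the $\bM_i$ are independent. By \ref{a:rank}, the stream is a matrix of rank $m$ with row space $\cW=\spn(\bM_i)$. In any decomposition, the $\bY_i$ must form a basis of $\cW$. Conversely, each basis of $\cW$ inside $\cC$ determines the $\mathbf a_i$, which are real if the basis is real. So decompositions correspond bijectively to sets of $m$ independent lines in $\cW\cap\cC\cong\cY$. Every line of $\cY$ can be completed to such a set by coordinate axes, and the statements follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The inclusion $\cW_I+\CC^F\subseteq\CC^{U_{I'}\cup F}+\cW_{I\setminus I'}$ gives the upper bound. By Fact~\ref{f:konig}, the sets $R_i\setminus F$, $i\in I$, have a matching of size $|I|+\min_{I'}(|U_{I'}\setminus F|-|I'|)$. Specializing each matched $\bM_i$ to the unit matrix at its cell attains the bound. The generic rank is at least the rank at any specialization.
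\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terracini}]
Consider the variety of pairs $(\bM,w)\in\prod_{i\in I}\cS(R_i)\times(\CC^\times)^I$ with $\bY:=\sum w_i\bM_i\in\cS(R)$. By \eqref{eq:setting}, one of its irreducible components dominates $\prod\cS(R_i)$ with general fibers of dimension $e$. At a general point of this component, $\bM$ is generic, and the differential of the projection is onto with kernel of dimension $e$ (Fact~\ref{f:ag}(iii)). Every tangent vector $(\dot\bM,\dot w)$ satisfies
\[
\textstyle\sum_iw_i\dot\bM_i+\sum_i\dot w_i\bM_i\in\fg*\bY.
\]
Since the $\dot\bM_i\in\cT_i$ can be prescribed freely and all $w_i\ne0$, we get $\cT\subseteq\cW+\fg*\bY$. Tangent vectors with $\dot\bM=0$ give $\dim(\cW\cap(\fg*\bY))\ge e$, by independence of the $\bM_i$. Hence $\dim\cT\le|I|+\rho(R)-e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Generically, for every $E$, the linear map $\fg^I\to\CC^E$ given by $(\xi_l)\mapsto(\sum\xi_l*\bM_l)|_E$ has the largest rank possible for the pattern. Fix $i\in I$ and $\eta\in\fg$. Move $\bM_i$ along the curve $\exp(\tau\eta)*\bM_i\in\cS(R_i)$, where the exponential is entrywise, and keep the other atoms fixed.

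The rank of the map is constant for small $\tau$. So the given kernel vector extends to a differentiable family $(\xi_l(\tau))$ of kernel vectors. Differentiating at $\tau=0$ gives
\[
\big(\xi_i*\eta*\bM_i+\textstyle\sum_l\xi_l'(0)*\bM_l\big)\big|_E=0.
\]
The sum over $l$ lies in $\cT$, and $\eta*\bM_i$ ranges over $\cT_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $E=E_\kappa$, viewed as the edge set of a bipartite graph on the rows and columns that it meets. The space $\cT_i$ is spanned by the restrictions of $\bM_i$ to single rows and single columns. So $\cT|_E$ is spanned by matrices that are each supported in one connected component of $E$. Since $\cT|_E\subseteq\cT$, multiplication by the indicator of a component preserves $\cT$. As $E$ is a block, it is connected. Therefore $\dim\fg|_E=\rho(H_\kappa)$.

Suppose $E$ lies in one row. Take a cell $(j,k)\in E$ and an atom $i$ with $(j,k)\in R_i$. Column $k$ of $\bM_i$, restricted to $E$, is a non-zero matrix in $\cT$ supported on $(j,k)$ alone. Then $\{(j,k)\}$ is a block, contrary to $|E|\ge2$. The same argument applies to columns, so $H_\kappa$ is thick.

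Next, suppose $\xi\in\fg$ satisfies $(\xi*\bS)|_E=(\sum_lf_l\bM_l)|_E$ for some scalars $f_l$. Lemma~\ref{lem:diff}, with $\xi_l=\xi-f_l$, gives $(\xi*\cT_l)|_E\subseteq\cT|_E\subseteq\cT$ for every $l$. Hence multiplication by $\xi|_E$ preserves $\cT$, and $\xi$ is constant on $E$. So the map $\fg|_E\to\CC^E/\cW|_E$ given by $\xi\mapsto\xi*\bS$ has only constants in its kernel. This proves \eqref{eq:block}.

Finally, every cell of $F$ lies in some $R_i$, so $\cT=\CC^F\oplus\bigoplus_\kappa\cT|_{E_\kappa}$. On the other hand, $\cW+\CC^F\subseteq\CC^F\oplus\bigoplus_\kappa\cW|_{E_\kappa}$. Since $\cW+\fg*\bS\subseteq\cT$, summing \eqref{eq:block} gives $\dim\cT-\dim(\cW+\CC^F)\ge c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
(i) Fix an uncovered cell $(j,k)$ of $R$. Each $H_\kappa$ misses row $j$ or misses column $k$. In the first case delete the rows of $H_\kappa$ from $R$, and otherwise delete its columns. If $H_\kappa$ is $a\times b$, this deletes at most $\max(a,b)\le a+b-2$ rows or columns. What remains contains $(j,k)$, and is the required rectangle.

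(ii) If $p=1$, each $H_\kappa$ covers at most $\rho(H_\kappa)-1$ cells of $R$. Then $c\ge q>\rho(R)-1$, and likewise if $q=1$. So let $p,q\ge2$. For $a,b\ge2$, the function
\[
\phi(a,b)=\frac{a+b-2}{ab}=\frac12\Big[1-\Big(1-\frac2a\Big)\Big(1-\frac2b\Big)\Big]
\]
is positive and non-increasing in each variable.

Let $H_\kappa$ be $a\times b$. Let $a'$ be the larger of $2$ and the number of rows it shares with $R$, and define $b'$ likewise for columns. Then $a'\le\min(a,p)$ and $b'\le\min(b,q)$, so
\[
a+b-2\ \ge\ a'b'\,\phi(a',b')\ \ge\ |H_\kappa\cap R|\,\phi(p,q).
\]
Summing gives $c\ge pq\,\phi(p,q)=\rho(R)-1$.

In case of equality, the sets $H_\kappa\cap R$ are disjoint, and each $\kappa$ has $ab=|H_\kappa\cap R|$ and $\phi(a,b)=\phi(p,q)$. In particular $H_\kappa\subseteq R$. If $p,q\ge3$, then $(1-2/a)(1-2/b)=(1-2/p)(1-2/q)>0$ forces $a=p$ and $b=q$. So every $H_\kappa$ equals $R$, and $h=1$.
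\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bezout}]
Put $D_0=(p-1)(q-1)$, and suppose that $V\cap\cC$ is such a union. Since $\cC$ has codimension $TD_0$, Fact~\ref{f:ag}(i) forces $\dim V=TD_0+1$. The condition on the tangent spaces then says that the intersection is transversal along every line. By Fact~\ref{f:ag}(iv), there are $\binom{p+q-2}{p-1}^T$ lines. But
\[
\textstyle\binom{p+q-2}{p-1}=\sum_k\binom{p-1}{k}\binom{q-1}{k}\ge D_0+2,
\]
and $(D_0+2)^T>TD_0+1$. So the lines cannot be independent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $N=JK\ge r^2$. We take $C_0$ large, which also makes $r$ large.

Suppose the family does not pass. By Fact~\ref{f:konig}, there are a cross $X$ and a set $I$ of $k$ rectangles with $|U_I\setminus X|\le k-1$. Let $U=U_I$ have $u\ge r^2$ cells, and let it meet $p$ rows and $q$ columns. Since $|U\cap X|\le p+q-1$,
\begin{align}\label{eq:violation}
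u\le k+p+q-2.
\end{align}
Each of these rows and columns contains at least $r$ cells of $U$. So $p+q\le2u/r$, and $k\ge u/2$.

\smallskip\noindent\emph{Step 1: unions with $u\le(1-12/r)N$.} A random $r\times r$ rectangle lies in a fixed set of $u$ cells with probability at most $(u/N)^r$. Indeed, it can be generated by drawing $r$ independent uniform cells and completing their rows and columns at random to $r$-sets.

For a given $u\le N/2$, the probability that some set of $u$ cells contains $\lceil u/2\rceil$ of the rectangles is at most
\[
\binom Nu\binom{\ell}{\lceil u/2\rceil}\Big(\frac uN\Big)^{ru/2}\le\Big(\frac{eN}u\Big)^{2u}\Big(\frac uN\Big)^{ru/2}\le\big(e^2\,2^{2-r/2}\big)^u\le e^{-u}.
\]
The sum over $u\ge r^2$ is at most $2e^{-r^2}$. For $N/2<u\le(1-12/r)N$, we have $k\ge N/4$, and there are at most $4^N$ pairs $(U,I)$. They contribute at most $4^N(1-12/r)^{rN/4}\le e^{-N}$.

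\smallskip\noindent\emph{Step 2: passing to the complement.} In the remaining case, the complement $E$ of $U$ has $z<12N/r$ cells, and $\ell\ge k\ge N/4$. In particular, $\log N\le r^2/C_0$. By \eqref{eq:violation}, the number of rectangles that meet $E$ is at most
\[
\ell-k\le(J-1)(K-1)-(N-z-J-K+2)=z-1.
\]
So $z\ge1$, and fewer than $z$ rectangles meet $E$.

Call a row \emph{heavy} if it contains at least $K/r$ cells of $E$, and a column heavy if it contains at least $J/r$. At least a third of $E$ lies in heavy rows, or in heavy columns, or in neither.

\smallskip\noindent\emph{Step 3: heavy rows or columns.} In the first case, choose $h=\lceil z/(3K)\rceil\le5J/r$ heavy rows, and let $E'$ be the part of $E$ in them. Fewer than $3Kh$ rectangles meet $E'$.

Fix any set $E'$ that occupies $h\le5J/r$ rows, with at least $K/r$ cells in each. A random rectangle meets it with probability at least
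\[
(1-e^{-rh/J})(1-e^{-1})\ge rh/(10J).
\]
The expected number of rectangles meeting $E'$ is thus at least $rKh/40\ge6Kh$. By Fact~\ref{f:chernoff}, fewer than $3Kh$ do so with probability at most $e^{-rKh/320}$.

There are at most $(J2^K)^h\le e^{rKh/640}$ such sets, because $\log J\le r^2/C_0\le rK/C_0$. Summing over $h\ge1$ gives at most $2e^{-r^2/640}$. Heavy columns are symmetric.

\smallskip\noindent\emph{Step 4: the other cells.} In the last case, let $E'$ consist of the cells of $E$ in no heavy row or column, and let $z'=|E'|$. Then $1\le z'\le12N/r$, and fewer than $3z'$ rectangles meet $E'$.

Fix any set $E'$ of this size with at most $K/r$ cells per row and $J/r$ per column. Let $Y$ be the number of its cells in a random rectangle, so that $\theta:=\mathbb EY=z'r^2/N$. Condition on one cell of $E'$ lying in the rectangle. The expected number of further such cells is at most $1$ in its row, at most $1$ in its column, and at most $\theta$ elsewhere. Hence $\mathbb EY^2\le\theta(3+\theta)$, and
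\[
\Pr[Y>0]\ge\frac{\theta}{3+\theta}\ge\frac{\min(\theta,1)}4.
\]
The expected number of rectangles meeting $E'$ is thus at least $\mu:=\min(z'r^2,N)/16\ge6z'$. Fewer than $3z'$ do so with probability at most $e^{-\mu/8}$.

The logarithm of the number of sets of size $z'$ is at most
\[
z'\log\frac{eN}{z'}\le\min\Big\{\frac{2z'r^2}{C_0},\ \frac{12N}r\log\frac{er}{12}\Big\}\le\frac\mu{16}.
\]
Since $\mu\ge r^2/16$, summing over $z'$ gives at most $Ne^{-r^2/256}\le e^{-r^2/512}$. Adding the bounds from Steps 1, 3 and 4 proves the lemma.
\end{proof}

\section{Additional Theoretical Results}\label{app:facts}
\begin{fact}[K\"onig--Ore; see \citealp{LP86}]\label{f:konig}
For finite sets $S_i$, $i\in I$, the largest number of them that have distinct representatives is $|I|+\min_{I'\subseteq I}\big(|\bigcup_{i\in I'}S_i|-|I'|\big)$.
\end{fact}

\begin{fact}[See \citealp{Har92}]\label{f:ag}
The following hold over $\CC$.
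\begin{enumerate}[label=(\roman*)]
\item The codimension of an intersection of closed algebraic cones in a vector space is at most the sum of their codimensions.
\item Let $\mathcal V\to\mathcal X$ be a morphism of varieties with $\mathcal X$ irreducible. Over a dense open subset of $\mathcal X$, the fibers are all empty or all of one dimension. In the latter case, this dimension is the maximum of $\dim\mathcal V'-\dim\mathcal X$ over the irreducible components $\mathcal V'$ that dominate $\mathcal X$.
\item A dominant morphism of irreducible varieties has surjective differential at a general point.
\item The cone of $T$-tuples of $p\times q$ matrices of rank at most one is irreducible, of codimension $T(p-1)(q-1)$ and degree $\binom{p+q-2}{p-1}^T$. (It is the cone over the join of $T$ Segre varieties in independent subspaces.) If a projective linear space of complementary dimension meets a projective variety transversally, the number of intersection points is the degree.
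\end{enumerate}
\end{fact}

\begin{fact}[Chernoff bounds]\label{f:chernoff}
If $Y$ is binomial with mean at least $\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Y\le a]\le e^{-\mu}(e\mu/a)^a$ for $0<a\le\mu$.
\end{fact}

\end{document}
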